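# PAC-Automatizability Without a Bias Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba showed that *polynomial calculus with resolution (PCR)* is automatizable in quasipolynomial time in PAC-Semantics, provided that attributes are hidden completely at random and the distribution has a *bias gap*. He asked about biases of medium strength, other masking processes, and $k$-DNF resolution. We extend his theorem in all three directions with a single algorithm.

- The bias gap is replaced by a much weaker condition, *local balance*. It holds for the output of every $\mathbb F_2$-polynomial map of degree $O(\log\log n)$, affine distributions being the case of degree one. It still holds after mixing quasipolynomially many such distributions, conditioning on any event of inverse quasipolynomial probability, and corrupting polylogarithmically many attributes of every example.
- The proof system may be PCR with extension variables for clauses of any constant width $c$, over any field. This includes $c$-DNF resolution.
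- The masking process may be unknown and may depend on the values it hides.

For affine distributions, and many others, the number of examples drops from quasipolynomial to polynomial. The problem for completely arbitrary distributions remains open.

## 1 Introduction

Suppose that examples $x\in\{0,1\}^n$ are drawn from an unknown distribution $D$, and that a masking process $M$ erases some of their attributes before we see them. We are given a query $\varphi$ and wish to certify that it is rarely satisfied under $D$. We must do so whenever $\varphi$ has a short refutation from premises that can be checked on most of the partial examples. Neither the premises nor the refutation are given to us. A proof system for which this task can be carried out efficiently is called *PAC-automatizable* [12, 14].

### 1.1 Motivation and context

Without examples, the best known algorithm for finding polynomial-size PCR refutations takes time $2^{\tilde O(\sqrt n)}$ [6]. Finding short proofs is now known to be NP-hard for resolution [4], PCR [7] and $c$-DNF resolution [9]. Juba [13, 14] discovered that, with partial examples, short resolution and PCR proofs can nevertheless be exploited in quasipolynomial time.

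His result [14, Theorem 28] makes a rigid assumption about $D$. Conditioned on *any* conjunction of $O(\log n)$ literals, *every* variable must either be roughly balanced or be determined with probability $1-n^{-\Omega(\log n)}$. Affine distributions have this bias gap, but a mixture of two affine distributions need not have it (Example 4). Juba's first open question is whether the gap can be lifted, or at least whether some class with intermediate biases can be handled [14, Section 5]. He also asks about more general masks and about $c$-DNF resolution.

Later work on implicit learning has reached richer languages, through fragments such as bounded-degree sum-of-squares in which proof search is already tractable [10, 15]. To our knowledge, the theorem of [14] has remained the strongest one for unrestricted PCR proofs.

### 1.2 Setting and results

For PCR, our condition on $D$ is the following. Call a point $x$ *typical* for a distribution $\pi$ if, for each $i$, a draw from $\pi$ agrees with $x$ in coordinate $i$ with probability at least $\beta$. We say that $D$ is *locally balanced* if every event of non-negligible probability contains *one* point that is typical for *some* distribution $\pi\le R\cdot D$ supported on that event. Biases of every magnitude may occur in such a distribution.

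We write PCR($c$) for PCR with extension variables for clauses of width at most $c$. Thus PCR(1) is PCR, and PCR($c$) simulates $c$-DNF resolution. For PCR($c$), typicality refers to $c$ coordinates at a time.

#### 1.2.1 Statement and discussion of results

**Theorem 1 (Main result, cf. Theorem 14).** *Fix $c\ge1$, $\mu>0$ and a field. Suppose that, given $x$, the mask reveals the attributes independently, each with an unknown probability $\mu_i(x)\ge\mu$. Then PCR($c$) refutations of size $S$ are PAC-automatizable, to accuracy $\gamma$, over locally balanced distributions in time*
$$n^{O((L^2/\beta)^c)},\qquad L=\log\frac{nSR}{\beta\gamma},$$
*using $O(RL/(\beta\gamma^2))$ examples.*

The time is quasipolynomial when $1/\beta$ is polylogarithmic and $R$, $S$ and $1/\gamma$ are quasipolynomial.

**Theorem 2 (Distributions covered, cf. Corollary 20).** *The running time in Theorem 1 is quasipolynomial for:*

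1. *distributions with a bias gap of sufficient logarithmic width, even if the determined variables are determined only with probability $1-1/\mathrm{poly}(nS/\gamma)$;*
2. *images of the uniform distribution under $\mathbb F_2$-polynomial maps of degree $O(\log\log n)$, with any number of inputs;*
3. *mixtures of quasipolynomially many distributions of these two kinds;*
4. *such mixtures of distributions of the second kind, conditioned on an arbitrary event of probability $2^{-\mathrm{polylog}\,n}$, and then altered arbitrarily in $\mathrm{polylog}\,n$ attributes of each example.*

The first item contains the distributions of [14], up to a constant factor in the width of the gap. The theorem of [14] also admits premises that are almost perfectly valid but cannot be checked on partial examples. We recover this feature in Section 3.3.

The result has two limitations. On the original class, with $c=1$ and polynomial-size proofs, our time is $n^{O(\log^2n)}$, whereas Juba's is $n^{O(\log n)}$. Moreover, we do not obtain quasipolynomial time for all distributions. Every distribution is locally balanced with $\beta=\Omega(n^{-1/2})$ for $c=1$ (Proposition 19), and there our bound becomes the classical $2^{\tilde O(\sqrt n)}$.

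**Relationship to population recovery.** Distributions of small support can be reconstructed from examples masked completely at random [18], while affine distributions in general cannot. These two regimes are treated as incomparable in [14]. A point mass is the image of a map of degree zero, so Theorem 2 covers both, along with their mixtures.

### 1.3 Technical overview

Take $c=1$. Juba shortens each monomial that survives a partial example by deleting literals that are almost always implied by the others. Without a gap there may be no such literals. We use a different kind of information: that *at most $h$ literals of the monomial are false*. Given this, the monomial equals its inclusion–exclusion expansion truncated at degree $h$. We show that truncation respects the rules of PCR, so the whole refutation can be carried out in degree $O(h)$.

We must obtain these cardinality constraints without knowing the monomials. For each tuple of $w=O(L/\beta)$ training examples, consider the set $K$ of literals falsified by none of them. There are only quasipolynomially many such sets. So if a fresh partial example falsifies nothing in $K$, we may safely assume that few literals of $K$ are false in its hidden part.

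Now consider a monomial that survives the fresh example. The underlying complete example probably makes few of its literals false. Local balance supplies $w$ training examples with this same property, whose set $K$ is satisfied by the fresh example. This $K$ contains all but a few literals of the monomial, which gives the constraint we need. For $c>1$, a monomial is a $c$-CNF, and the sunflower lemma reduces the problem to sets of disjoint clauses.

Several ingredients are borrowed. Testing for a refutation on each partial example is the method of [12], and the low-degree search is that of [6]. The set $K$ is the output of Valiant's elimination algorithm [20], and the union bound over short tuples is the sample compression argument [16]. The dichotomy between many disjoint clauses and a small hitting set is standard for $c$-DNF resolution [19]. For polynomial maps we use Gowers's count of cubes [11] and the identity underlying the Reed–Muller test [2]. Conjunctions over low-degree sources were studied, for a different purpose, by Bogdanov et al. [5].

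## 2 Our setting: background and approach

Throughout, $c$ is a constant, $n\ge2$, and $N=(2n+1)^c$. A *clause* is a nonempty set of at most $c$ literals on distinct variables, read as a disjunction. A *CNF* is a set of clauses. There are at most $N$ sets of at most $c$ literals. A *matching* is a set of clauses no two of which share a variable.

### 2.1 PAC-Semantics

In PAC-Semantics [21], a formula is *$p$-valid* if it holds with probability at least $p$ under $D$. We write $\pi\le R\cdot D$ if $\pi(y)\le R\,D(y)$ for every $y$.

**Definition 3 (Local balance).** A point $x$ is *$\beta$-typical* for a distribution $\pi$ if every clause that is false at $x$ is false with probability at least $\beta$ under $\pi$. A distribution $D$ is *$(\beta,R,\tau)$-locally balanced* if every set $E$ with $D(E)\ge\tau$ contains a point that is $\beta$-typical for some distribution $\pi\le R\cdot D$ supported on $E$.

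For comparison, $D$ has a *width-$W$ $(\beta_0,1-\eta)$ bias gap* [14] if the following holds conditioned on any conjunction of at most $W$ literals that has positive probability: each variable either takes both values with probability at least $\beta_0$, or takes one value with probability at least $1-\eta$.

**Example 4.** Let $x_i=s_0s_i$ for uniform bits $s_0,\dots,s_n$. This is the even mixture of the uniform distribution and the point $0^n$. For $j<n$,
$$\Pr[x_{j+1}=1\mid x_1=\dots=x_j=0]=\frac1{2(2^j+1)}.$$
A gap of width $W<n$ with $\eta<2^{-W-2}$ therefore has $\beta_0<2^{-W}$. Theorem 28 of [14] needs such an $\eta$ and also $W\ge1/\beta_0$, so it does not apply.

### 2.2 Partial examples

A *masking process* $M$ maps $x$ to a random $\rho\in\{0,1,*\}^n$ that agrees with $x$ outside the stars [17]. We say that $\rho$ *satisfies* a clause if it sets one of its literals to 1, and *falsifies* it if it sets all of them to 0. A CNF *survives* $\rho$ if $\rho$ falsifies none of its clauses.

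**Definition 5 (Revealing masks).** $M$ is *$\lambda$-revealing* if, for every $x$ and all pairwise disjoint sets $V_1,\dots,V_j$ of at most $c$ attributes each, the probability that $M(x)$ hides an attribute in every $V_i$ is at most $(1-\lambda)^j$.

The process $M_\mu$ of [14], which reveals each attribute independently with probability $\mu$, is $\mu^c$-revealing. So are the processes in Theorem 1, even if an adversary then reveals further attributes. The following is immediate from the definition.

**Lemma 6.** *Let $M$ be $\lambda$-revealing, and fix $x$. A CNF that contains a matching of $j$ clauses false at $x$ survives $M(x)$ with probability at most $e^{-\lambda j}$.*

### 2.3 Propositional proof systems

Fix a field $\mathbb F$. PCR [1] has an indeterminate $y_\ell$ for each literal $\ell$, with $\bar y_\ell=y_{\neg\ell}$. PCR($c$) also has indeterminates $y_C$ and $\bar y_C$ for each clause $C$ of width at least two. Lines are polynomials, each asserted to be zero. The *logical axioms* are $y^2-y$ and $y+\bar y-1$ for all indeterminates, together with
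$$\bar y_C\,y_\ell\quad(\ell\in C),\qquad y_C\prod_{\ell\in C}y_{\neg\ell}.$$
The rules are linear combination and multiplication by an indeterminate. A *refutation* derives 1, and its *size* is its number of monomials. A $c$-DNF resolution proof translates line by line into resolution with these extension variables [3], and hence into PCR($c$), with polynomial overhead.

Each monomial denotes a CNF. The indeterminate $y_C$ denotes $\{C\}$, the indeterminate $\bar y_C$ denotes the set of unit clauses $\neg\ell$ for $\ell\in C$, and a product denotes the union. A polynomial is *witnessed* on $\rho$ if two conditions hold: for each of its monomials, $\rho$ falsifies some clause or satisfies all clauses; and the resulting value of the polynomial is 0. For $c=1$ over $\mathbb Q$ this is the notion in [14]. A system is witnessed if all its members are.

**Definition 7 (PAC-automatizability [14]).** The algorithm receives a system $\varphi$ with at most $S$ monomials, parameters $\epsilon,\gamma,\delta\in(0,1)$, and examples from $M(D)$. With probability at least $1-\delta$ it must

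- *reject* if $\varphi$ is $(\epsilon+\gamma)$-valid;
- *accept* if $\varphi\wedge\psi_1$ has a refutation of size at most $S$, for some system $\psi_1$ that is witnessed with probability at least $1-\epsilon+\gamma$.

Let $Q_\rho$ be the set of assignments consistent with $\rho$. We identify functions $Q_\rho\to\mathbb F$ with multilinear polynomials in the unassigned variables. For a set $\mathcal A$ of such functions of degree at most $d$, let $\langle\mathcal A\rangle_d$ be the smallest vector space that contains $\mathcal A$ and is closed under multiplying its elements of degree less than $d$ by variables. Multiplying by one variable at a time shows that
$$f\in\langle\mathcal A\rangle_d\ \text{ and }\ \deg f+\deg g\le d\quad\Longrightarrow\quad fg\in\langle\mathcal A\rangle_d.\tag{1}$$
The space has dimension at most $(n+1)^d$. As in [6], repeated Gaussian elimination computes it in time polynomial in $|\mathcal A|$ and $n^d$. We count each field operation as one step.

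## 3 Automatizability of PCR($c$)

### 3.1 Simulation by truncated inclusion–exclusion

In this subsection we fix a partial example $\rho$ and an integer $q\ge3$, and put $h=c!\,q^c$ and $d=3ch$. All functions are on $Q_\rho$.

Let $v_C$ be the indicator that the clause $C$ is false, and let $v_B=\prod_{C\in B}v_C$ for a set $B$ of clauses. Write $C|_\rho$ for the set of literals of $C$ that $\rho$ leaves unassigned.

Given a CNF $T$, consider the sets $C|_\rho$ for those $C\in T$ that $\rho$ does not satisfy. For each inclusion-minimal such set, choose the lexicographically first of these clauses that yields it. Let $T_\rho\subseteq T$ consist of the chosen clauses. Then
$$\text{every }C\in T\text{ has }v_C=0,\text{ or }v_C=v_Cv_{C'}\text{ for some }C'\in T_\rho.\tag{2}$$
In particular, $T$ and $T_\rho$ agree on $Q_\rho$. Define the *truncation*
$$T^\flat=\sum_{B\subseteq T_\rho,\ |B|\le h}(-1)^{|B|}v_B .$$
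It has degree at most $ch$. By inclusion–exclusion,
$$T^\flat(z)=T(z)\quad\text{whenever at most $h$ clauses of $T_\rho$ are false at $z$.}\tag{3}$$
For a polynomial $P$ of PCR($c$), we obtain $P^\flat$ by replacing each monomial with the truncation of its CNF. The map $P\mapsto P^\flat$ is linear.

Given $I=\langle\mathcal A\rangle_d$, we call $T$ *settled* if $v_B\in I$ for every $B\subseteq T_\rho$ of size $h+1$.

**Lemma 8 (Simulation).** *Let $\Pi$ be a PCR($c$) refutation all of whose monomials are settled. Suppose that $P^\flat\in I$ for every premise $P$ used in $\Pi$ that is not witnessed on $\rho$. Then $1\in I$.*

**Proof:** Let $T$ be settled. For $C\in T_\rho$ we have $v_C^2=v_C$, so in $v_CT^\flat$ the terms for $B$ and $B\cup\{C\}$ cancel whenever $C\notin B$ and $|B|<h$. This leaves
$$v_CT^\flat=(-1)^h\sum_{B\subseteq T_\rho\setminus\{C\},\ |B|=h}v_{B\cup\{C\}}\ \in I.$$
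By (1) and (2), $v_CT^\flat\in I$ for every $C\in T$. These functions have degree at most $c(h+1)$, and $2c(h+1)\le d$. Hence
$$v_C\,T^\flat f\in I\qquad\text{for all }C\in T\text{ and }\deg f\le c(h+1).\tag{4}$$

Next we show that truncation respects multiplication. Let $U$ be the CNF of a single indeterminate and $u$ its indicator function. Since $U$ mentions at most $c$ variables, $u$ and all $v_B$ with $B\subseteq U$ have degree at most $c$. Suppose that $T$ and $T'=T\cup U$ are both settled, and write $g=T^\flat$ and $g'=(T')^\flat$. Consider the identity
$$g'-ug=g'\,\big((1-g)+g(1-u)\big)-ug\,(1-g').$$
Expanding $1-g$ and $1-u$ writes $(1-g)+g(1-u)$ as a sum of terms $v_Cf$ with $C\in T'$ and $\deg f\le c(h+1)$. So the first product lies in $I$, by (4) for $T'$. Similarly, $1-g'$ is a sum of terms $v_Cf$ with $C\in T'$ and $\deg f\le c(h-1)$. If $C\in U$, then $uv_C=0$. Otherwise $C\in T$, and $v_Cg\cdot uf\in I$ by (4) for $T$. Therefore
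$$(T\cup U)^\flat-u\,T^\flat\in I.\tag{5}$$

We now show by induction that $P^\flat\in I$ for every line $P$ of $\Pi$.

- A logical axiom mentions at most $c$ variables, so its CNFs have fewer than $3^c\le h$ clauses. By (3), its truncation equals its value, which is 0.
- In a witnessed premise, every monomial has $|T_\rho|\le1$, so again $P^\flat=0$. The other premises are covered by hypothesis.
- Linear combinations are preserved by linearity.
- Suppose $yP$ is derived from $P$. The monomials of both lines occur in $\Pi$, so (5) gives $(yP)^\flat-uP^\flat\in I$. Also $uP^\flat\in I$ by (1).

The last line is 1, and $1^\flat=1$. ■

To show that a CNF is settled, it will be enough to control matchings. For a set $\sigma$ of fewer than $c$ literals, the *link* of $T$ at $\sigma$ is
$$T/\sigma=\{C\setminus\sigma: C\in T,\ \sigma\subsetneq C\}.$$
A CNF has at most $N$ links, and they do not depend on $\rho$. For $c=1$ the only link is $T$ itself.

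We use the Erdős–Rado sunflower lemma [8]: any family of more than $c!\,(q-1)^c$ distinct sets of size at most $c$ contains $q$ sets whose pairwise intersections are all equal.

**Lemma 9.** *Let $B\subseteq T_\rho$ have size $h+1$, with $v_B\neq0$. Then some link of $T$ survives $\rho$ and contains a matching $B'$ of size $q$ with $v_B=v_Bv_{B'}$.*

**Proof:** Take $C_1,\dots,C_q\in B$ whose pairwise intersections all equal $\sigma$. The sets $C_i|_\rho$ are distinct and inclusion-minimal, so $\sigma|_\rho$ is a proper subset of each. In particular, the sets $C_i\setminus\sigma$ are nonempty. They share no literal, and they contain no complementary pair because $v_B\ne0$. So they form a matching $B'\subseteq T/\sigma$. They are all false wherever the clauses of $B$ are all false, which gives $v_B=v_Bv_{B'}$.

Suppose that $\rho$ falsified some $C'\in T/\sigma$. Then $\sigma\cup C'$ would be a clause of $T$, not satisfied by $\rho$, with restriction $\sigma|_\rho$. This contradicts the minimality of $C_1|_\rho$. ■

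### 3.2 Learning the cardinality constraints

We set
$$\tau=\frac{\gamma}{16SN},\qquad w=\Big\lceil\frac4{\beta\lambda}\ln\frac N\tau\Big\rceil,\qquad m=\lceil2Rw\rceil,$$
$$k_0=\Big\lceil\frac1\lambda\ln\frac1\tau\Big\rceil,\qquad k=\Big\lceil\frac1\lambda\ln\frac{m^w}\tau\Big\rceil,\qquad q=cwk_0+k,$$
with $h=c!\,q^c$ and $d=3ch$ as before. Given partial examples $\rho^{(1)},\dots,\rho^{(m)}$ and a tuple $J\in[m]^w$, let $K_J$ be the CNF of all clauses that no $\rho^{(j)}$ with $j\in J$ falsifies.

> **Algorithm 1.** Perform $t=\lceil2\gamma^{-2}\ln(1/\delta)\rceil$ independent trials, each as follows.
>
> 1. Draw training examples $\rho^{(1)},\dots,\rho^{(m)}$ and a test example $\rho$.
> 2. Put $\mathcal A=\{P^\flat:P\in\varphi\}$, truncating with respect to $\rho$.
> 3. For each $J\in[m]^w$ such that $K_J$ survives $\rho$, and each matching $B\subseteq K_J$ of size $k$, add $v_B$ to $\mathcal A$.
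> 4. The trial *succeeds* if $1\in\langle\mathcal A\rangle_d$.
>
> Accept if at least $(1-\epsilon)t$ trials succeed. Otherwise reject.

**Analysis of Algorithm 1.** We analyze a single trial, assuming that $M$ is $\lambda$-revealing. Write $x^{(j)}$ and $x$ for the complete examples behind $\rho^{(j)}$ and $\rho$. Soundness requires no assumption on $D$.

**Lemma 10 (Soundness).** *For every $D$, the probability that $x$ satisfies $\varphi$ and the trial succeeds is at most $\gamma/8$.*

**Proof:** Condition on $x$ and on the training examples, and consider two events:

(a) some $K_J$ survives $\rho$ and contains a matching of $k$ clauses false at $x$;

(b) some link of a monomial of $\varphi$ survives $\rho$ and contains a matching of $k_0$ clauses false at $x$.

By Lemma 6, their probabilities are at most $m^we^{-\lambda k}\le\tau$ and $SNe^{-\lambda k_0}\le SN\tau$. The sum is at most $\gamma/8$.

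Suppose that neither event occurs and that $x$ satisfies $\varphi$. Since (a) fails, every function added in step 3 vanishes at $x$. Since (b) fails and $q\ge k_0$, Lemma 9 shows that for each monomial $T$ of $\varphi$, at most $h$ clauses of $T_\rho$ are false at $x$. By (3), $P^\flat(x)=P(x)=0$ for all $P\in\varphi$. Thus every element of $\langle\mathcal A\rangle_d$ vanishes at $x$, and the trial fails. ■

For the rest of the analysis, $D$ is $(\beta,R,\tau)$-locally balanced. The assumption enters only through the next lemma.

**Lemma 11 (Covering).** *Fix $E\subseteq\{0,1\}^n$. Except with probability $3\tau$, if $x\in E$ then there is a $J\in[m]^w$ such that $x$ satisfies $K_J$ and $x^{(j)}\in E$ for all $j\in J$.*

**Proof:** Call a point of $E$ *good* if it is $\beta$-typical for some $\pi\le R\cdot D$ supported on $E$. The remaining points of $E$ have total probability less than $\tau$, since otherwise Definition 3 would find a good point among them.

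Fix a good $x$ and a corresponding $\pi$. For the analysis, extend the training examples to an infinite sequence, and *mark* the $j$th with probability $\pi(x^{(j)})/(R\,D(x^{(j)}))$. Each example is marked with probability $1/R$, and the first $w$ marked examples are independent draws from $\pi$, masked by $M$. Let $J$ be their indices. Since $m\ge2Rw$, the Chernoff bound gives $J\in[m]^w$ except with probability $e^{-w/4}\le\tau$.

A clause that is false at $x$ is false at a marked example with probability at least $\beta$, and is then fully revealed with probability at least $\lambda$. So the probability that some clause false at $x$ remains in $K_J$ is at most $Ne^{-\beta\lambda w}\le\tau$. ■

**Lemma 12.** *Fix a CNF $\Lambda$. Except with probability $4\tau$, if $\Lambda$ survives $\rho$ then there are a $J\in[m]^w$ and a set $X$ of at most $cwk_0$ variables such that $K_J$ survives $\rho$ and every clause of $\Lambda\setminus K_J$ has a variable in $X$.*

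**Proof:** Let $E$ be the set of points $y$ such that $\Lambda$ contains no matching of $k_0$ clauses false at $y$. By Lemma 6, the probability that $x\notin E$ and $\Lambda$ survives is at most $\tau$. So, except with probability $4\tau$, if $\Lambda$ survives then Lemma 11 supplies a tuple $J$ for this $E$. Since $x$ satisfies $K_J$, this CNF survives $\rho$.

For each $j\in J$, take a maximal matching among the clauses of $\Lambda$ that are false at $x^{(j)}$. It has fewer than $k_0$ clauses, because $x^{(j)}\in E$. By maximality, it shares a variable with every clause of $\Lambda$ that is false at $x^{(j)}$. Let $X$ consist of the variables of these $w$ matchings. A clause of $\Lambda\setminus K_J$ is false at some $x^{(j)}$ with $j\in J$, so it has a variable in $X$. ■

**Lemma 13 (Completeness).** *Let $\Pi$ be a refutation of $\varphi\wedge\psi_1$ of size at most $S$. The probability that $\psi_1$ is witnessed on $\rho$ and the trial fails is at most $\gamma/4$.*

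**Proof:** Except with probability $4SN\tau=\gamma/4$, the conclusion of Lemma 12 holds for every link of every monomial of $\Pi$. We show that every monomial $T$ of $\Pi$ is then settled. Lemma 8 will complete the proof.

Let $B\subseteq T_\rho$ have size $h+1$, with $v_B\ne0$. Lemma 9 gives a surviving link $\Lambda$ and a matching $B'\subseteq\Lambda$ of size $q$. Take $J$ and $X$ from Lemma 12. At most $|X|\le cwk_0$ clauses of the matching meet $X$, so at least $k$ of them lie in $K_J$. Let $B''$ consist of $k$ of these. Step 3 adds $v_{B''}$ to $\mathcal A$, and $v_B=v_Bv_{B''}$. Since $c(h+1)+ck\le d$, (1) gives $v_B\in\langle\mathcal A\rangle_d$. ■

**Theorem 14.** *Fix $c$ and a field. Let $M$ be $\lambda$-revealing, and let $D$ be $(\beta,R,\gamma/(16SN))$-locally balanced. Given $\lambda$, $\beta$ and $R$, Algorithm 1 PAC-automatizes PCR($c$) in the sense of Definition 7. With $L=\ln\frac{nSR}{\beta\lambda\gamma}$, it uses*
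$$O\Big(\frac{RL}{\beta\lambda\gamma^2}\log\frac2\delta\Big)\ \text{ examples}\qquad\text{and}\qquad n^{O\left((L^2/(\beta\lambda^2))^c\right)}\log\frac2\delta\ \text{ time.}$$
*The guarantee that $(\epsilon+\gamma)$-valid queries are rejected holds for every $D$.*

**Proof:** If $\varphi$ is $(\epsilon+\gamma)$-valid, a trial succeeds with probability at most $1-\epsilon-7\gamma/8$, by Lemma 10. In the accepting case it succeeds with probability at least $1-\epsilon+3\gamma/4$, by Lemma 13. Both bounds are at distance at least $\gamma/2$ from $1-\epsilon$. By Hoeffding's inequality, the algorithm errs with probability at most $e^{-t\gamma^2/2}\le\delta$.

The algorithm draws $t(m+1)$ examples. We have $w=O(L/(\beta\lambda))$, $k_0=O(L/\lambda)$ and $\ln m=O(L)$, so $q=O(L^2/(\beta\lambda^2))$. Step 2 expands at most $S$ monomials into at most $(N+1)^h$ products each. Step 3 examines $m^w$ tuples and at most $N^k$ matchings for each. Since $S$, $1/\gamma$ and $m^w$ are all at most $e^k\le e^h$, the total time is $n^{O(h)}\log(2/\delta)$. ■

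### 3.3 Premises that are valid but not witnessed

Theorem 28 of [14] allows a second system of premises $\psi_0$, consisting of monomials of any degree that are almost never 1. For $M_\mu$ we can allow these as well.

We use the theorem of Moitra and Saks [18, Theorem 1.1]. For constant $\mu>0$ and any distribution, it estimates the probabilities of all strings to within $\nu$ from $M_\mu$-masked examples, in time $\mathrm{poly}(n/\nu)$. Applied to a subset of the attributes, it estimates the probability of any conjunction of literals. Taking medians reduces its failure probability in the usual way.

**Theorem 15.** *In Theorem 14, let $M=M_\mu$ for a known constant $\mu$, and put $\nu=\gamma/(24(2n+1)^{3h})$. The refutation in the accepting case may also use premises $[T=0]$, where $T$ is any product of literals with $\Pr_D[T=1]\le\nu$. The time bound is unchanged, and it now also bounds the number of examples.*

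**Proof:** For a tuple $J$ and a set $X$ of at most $cwk_0$ variables, let $G=G(J,X)$ consist of the unit clauses of $K_J$ and both literals of every variable in $X$. A *pattern* is a triple $(J,X,Z)$ with $Z\subseteq G$ and $|Z|\le h$. Its event is that the false literals of $G$ are exactly those in $Z$. This event is a conjunction of literals, and there are at most $(2n+1)^{3h}$ patterns.

In each trial, use fresh examples to estimate the probabilities of all these events to within $\nu$, with total failure probability at most $\gamma/8$. Call a pattern *absent* if its estimate is at most $2\nu$. For each absent pattern whose $K_J$ survives $\rho$, add to $\mathcal A$ the function
$$a_{G,Z}=\sum_{Z\subseteq B\subseteq G,\ |B|\le h}(-1)^{|B|-|Z|}v_B .$$
Assume from now on that the estimates are accurate.

For soundness, $x$ realizes an absent pattern with probability at most $3\nu(2n+1)^{3h}=\gamma/8$. If event (a) of Lemma 10 fails and $K_J$ survives, then at most $k+cwk_0\le h$ literals of $G$ are false at $x$. In that case $a_{G,Z}(x)$ is the indicator of the pattern's event. So the new functions vanish at $x$ unless $x$ realizes an absent pattern.

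For completeness, let $[T=0]$ be one of the new premises. If $T$ does not survive $\rho$, then $T^\flat=0$. Otherwise Lemma 12, already applied to $\Lambda=T$ in the proof of Lemma 13, gives $T\subseteq G(J,X)$ with $K_J$ surviving. The event of any pattern with $Z\subseteq G\setminus T$ implies $T$, so that pattern is absent. Moreover,
$$\sum_{Z\subseteq G\setminus T,\ |Z|\le h}a_{G,Z}=\sum_{B\subseteq G,\ |B|\le h}(-1)^{|B|}v_B\sum_{Z\subseteq B\setminus T}(-1)^{|Z|}=\sum_{B\subseteq T,\ |B|\le h}(-1)^{|B|}v_B .$$
The last sum is $T^\flat$, since $\rho$ satisfies the literals of $T\setminus T_\rho$. Hence $T^\flat\in\langle\mathcal A\rangle_d$, and Lemma 8 applies.

The error bounds in Lemmas 10 and 13 each become $3\gamma/8$. This leaves the margin of $\gamma/2$ used in the proof of Theorem 14. ■

## 4 Locally balanced distributions

### 4.1 Bias gaps and polynomial sources

We first treat the distributions of [14], using a standard density-increment argument.

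**Proposition 16.** *Let $0<\beta_0\le1/2$ and $0<\tau<1$, and put $b=\beta_0^c$ and $r=\lceil(5/b)\ln(1/\tau)\rceil$. If $D$ has a width-$c(r+1)$ $(\beta_0,1-\eta)$ bias gap with $\eta\le\tau b/(4N)$, then $D$ is $(b/2,\,b^{-r}/\tau,\,\tau)$-locally balanced.*

**Proof:** Condition on a conjunction $\alpha$ of at most $cr$ literals. By the chain rule, every assignment to at most $c$ variables then has probability at least $b$ or at most $\eta$.

Let $D(E)\ge\tau$. Starting from the empty conjunction, we build $\alpha$ so that after $j$ steps it has at most $cj$ literals and
$$D(\alpha)\ge b^j,\qquad D(E\mid\alpha)\ge\tau(1+b/4)^j.$$
Since $\ln(1+b/4)>b/5$, the second inequality forces $j<r$.

Let $\pi=D(\cdot\mid E\wedge\alpha)$. Suppose that some clause $C$ has $D(\neg C\mid\alpha)\ge b$ but $\pi(\neg C)<b/2$. Consider the satisfying assignments to the variables of $C$. Those of probability at most $\eta$ given $\alpha$ have total $\pi$-probability at most $2^c\eta/\tau\le b/4$. The others have total probability at least $1-3b/4$ under $\pi$, and at most $1-b$ given $\alpha$. So one of them, $a$, satisfies
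$$D(a\mid\alpha)\ge b\qquad\text{and}\qquad\frac{\pi(a)}{D(a\mid\alpha)}\ge\frac{1-3b/4}{1-b}\ge1+\frac b4 .$$
By Bayes' rule, replacing $\alpha$ with $\alpha\wedge a$ completes another step.

When no such clause remains, $\pi\le(b^{-r}/\tau)\cdot D$, and every clause is false under $\pi$ with probability at least $b/2$ or at most $\eta/\tau$. Since $N\eta/\tau<1$, some point in the support of $\pi$ satisfies all clauses of the second kind. That point is $(b/2)$-typical for $\pi$. ■

A *polynomial source of degree $\Delta$* is the distribution of $f(u)$ for uniform $u\in\mathbb F_2^r$, where $r$ is arbitrary and each coordinate of $f:\mathbb F_2^r\to\mathbb F_2^n$ has degree at most $\Delta$.

**Proposition 17.** *Let $s=c\Delta+1$. For every $\tau>0$, a polynomial source of degree $\Delta$ is $(2^{-s},\tau^{-2^s},\tau)$-locally balanced.*

**Proof:** Let $D(E)\ge\tau$ and $Y=f^{-1}(E)$. Choose $u,e_1,\dots,e_s$ independently and uniformly, and write $e_H=\sum_{i\in H}e_i$. Let $p_j$ be the probability that $u+e_H\in Y$ for all $H\subseteq[j]$. Then $p_0\ge\tau$. Since $u$ and $u+e_j$ are independent, the Cauchy–Schwarz inequality gives $p_j\ge p_{j-1}^2$. Hence we can fix $u\in Y$ so that the whole cube $\{u+e_H:H\subseteq[s]\}$ lies in $Y$ with probability at least $\tau^{2^s}$.

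Condition on this event, choose a nonempty $H\subseteq[s]$ uniformly, and let $\pi$ be the distribution of $f(u+e_H)$. It is supported on $E$. Without the conditioning $u+e_H$ is uniform, so $\pi\le\tau^{-2^s}\cdot D$.

Let $C$ be false at $x=f(u)\in E$. The indicator $g(z)$ that $C$ is false at $f(z)$ has $\mathbb F_2$-degree less than $s$, so $\sum_{H\subseteq[s]}g(u+e_H)=0$. As $g(u)=1$, every cube has another vertex at which $g=1$. Thus $\pi(\neg C)\ge2^{-s}$. ■

### 4.2 Mixing, conditioning and corruption

One proposition handles all three operations.

**Proposition 18.** *Let $D_1,\dots,D_r$ be $(\beta,R,\tau)$-locally balanced. Let $D$ be a distribution with $D\le\sum_ia_iD_i$ pointwise, where $a_i\ge0$ and $\sum_ia_i=A$. Then $D$ is $(\beta,Rr/\tau,2A\tau)$-locally balanced.*

**Proof:** Note that $A\ge1$. Let $D(E)\ge2A\tau$, and put
$$E_i=\{y\in E:D(y)\ge(\tau/r)D_i(y)\}.$$
Then $D(E\setminus E_i)\le\tau/r$, so $E'=\bigcap_iE_i$ has $D(E')\ge A\tau$. It follows that $D_i(E')\ge\tau$ for some $i$. Hence $E'$ contains a point that is $\beta$-typical for some $\pi\le R\cdot D_i$ supported on $E'$. On $E'$ we have $D_i\le(r/\tau)D$, which gives the claim. ■

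At the other end of the range of parameters, the condition always holds.

**Proposition 19.** *For every $\tau>0$, every distribution is $(1/(4\sqrt N),\,4N/\tau,\,\tau)$-locally balanced.*

**Proof:** Let $D(E)\ge\tau$ and $D'=D(\cdot\mid E)$. Call a clause *rare* if $D'(\neg C)<N^{-1/2}$. A draw from $D'$ makes more than $2\sqrt N$ rare clauses false with probability at most $1/2$. It makes some clause with $D'(\neg C)<1/(4N)$ false with probability at most $1/4$. Choose $x\in E$ for which neither happens.

Define $\pi$ as follows. With probability $1/2$, draw from $D'$. Otherwise, choose a uniformly random rare clause $C$ that is false at $x$, and draw from $D'(\cdot\mid\neg C)$. If there is no such clause, take $\pi=D'$. Then $x$ is $1/(4\sqrt N)$-typical for $\pi$, and $\pi\le(4N/\tau)\cdot D$. ■

**Corollary 20.** *Let $c$ and $\lambda$ be constants, let $S$ and $1/\gamma$ be at most $2^{\mathrm{polylog}\,n}$, and let $\tau=\gamma/(16SN)$. Under every $\lambda$-revealing mask, PCR($c$) and $c$-DNF resolution are PAC-automatizable in time $2^{\mathrm{polylog}\,n}\log(2/\delta)$ in each of the following cases.*

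*(a) $D$ is a mixture of $2^{\mathrm{polylog}\,n}$ distributions. Each is a polynomial source of degree $O(\log\log n)$, or satisfies the hypothesis of Proposition 16 with $\beta_0\ge1/\mathrm{polylog}\,n$ and with $\tau/2$ in place of $\tau$.*

*(b) $D$ is obtained from a mixture of $2^{\mathrm{polylog}\,n}$ such polynomial sources by conditioning on an event of probability $p\ge2^{-\mathrm{polylog}\,n}$, and then applying any randomized map that changes at most $s=\mathrm{polylog}\,n$ attributes.*

*The number of examples is polynomial if $S$, $1/\gamma$, $1/p$ and the number of components are polynomial, and the degrees, $\beta_0$ and $s$ are constants.*

**Proof:** For (a), apply Propositions 16 and 17 with $\tau/2$, and then Proposition 18 with $A=1$.

For (b), let the mixture be $\sum_ia_iD_i$, and let $D_i^e$ be the translate of $D_i$ by $e\in\mathbb F_2^n$. Each translate is again a polynomial source of the same degree, and
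$$D\le\sum_i\ \sum_{|e|\le s}\frac{a_i}p\,D_i^e .$$
The total weight is $A\le(n+1)^s/p$. Apply Proposition 17 with $\tau/(2A)$, and then Proposition 18.

In both cases $D$ is $(\beta,R,\tau)$-locally balanced with $1/\beta$ and $\log R$ polylogarithmic. Under the final assumptions, $\beta$ is constant and $R$ is polynomial. Theorem 14 gives the result. ■

## 5 Directions for future research

The main remaining problem is Juba's question about arbitrary distributions. Our condition fails when examples contain many rare, independent-looking features. For instance, let the attributes be independent, each equal to 1 with probability $n^{-1/2}$, and let $E$ be the set of strings of weight between $\sqrt n/2$ and $2\sqrt n$. If $x\in E$ is $\beta$-typical for $\pi\le R\cdot D$, then Jensen's inequality gives
$$2^{\beta\sqrt n/2}\le\mathbb E_{y\sim\pi}\,2^{|x\wedge y|}\le R\;\mathbb E_{y\sim D}\,2^{|x\wedge y|}\le e^2R .$$
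So Proposition 19 is essentially tight for $c=1$. An exact product distribution can simply be learned and sampled. The case to understand is a distribution that resembles this one on small sets of attributes but obeys hidden global constraints.

It would also be useful to improve the exponent in Theorem 14. Removing one logarithmic factor for $c=1$ would match the running time of [14] on the larger class. Replacing the sunflower bound $c!\,q^c$ by $2^{O(c)}q$ would allow $c=O(\log\log n)$ for affine distributions.
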